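# Rényi Privacy of Shuffled Check-Ins via a Likelihood-Ratio Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Liew, Hasegawa and Takahashi on the Rényi differential privacy of shuffled check-in. When $k$ of $n$ users check in, the likelihood ratio of the output is exactly $1+k/n$ multiplied into a conditional expectation, in the form $1+(k/n)\,\mathbb E[W\mid Y]$. The moments of $W$ are bounded by the definition of ternary differential privacy, so one application of Jensen's inequality gives the theorem with its original constants. No subsampling theorem or joint convexity lemma is invoked. The argument also extends to users with unequal check-in rates.

## 1 Introduction

In distributed data analysis, users want to contribute to a computation without trusting the server that runs it. The shuffle model [5, 6] places an anonymizing shuffler between the two, which strengthens the privacy of locally randomized reports. In *shuffled check-in* [10], also called self-sampling [8], each user additionally tosses a private coin to decide whether to report. The server learns how many users took part, but not which ones.

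Liew, Hasegawa and Takahashi [10, Theorem 2] bound the Rényi differential privacy (RDP) of this protocol in terms of the ternary differential privacy of the shuffler. Their proof separates the outputs by the number $k$ of reports. For each $k$, it then appeals to the analysis of sampling without replacement by Wang, Balle and Kasiviswanathan [14]. The substance lies in this second step. Revealing who participated would gain only a factor $k/n$ in the $j$-th moment, whereas the theorem gains $(k/n)^j$.

This leads to our question: *can the factor $k/n$ be read directly off the likelihood ratio, before any moment is taken?* We show that it can, and that the whole theorem then follows in a few lines.

### 1.1 Our contribution

Let $p_k,q_k$ be the output laws on two adjacent databases given $k$ check-ins, and let $Y\sim q_k$. The proof rests on the identity

$$
\frac{p_k(Y)}{q_k(Y)}=1+\frac kn\,\mathbb E[W\mid Y].
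$$

Here $W$ is a ratio $(a-b)/c$ of shuffler output densities on three mutually adjacent databases. This is precisely the ratio whose moments define ternary privacy.

- *A complete proof.* Appendix A.1 proves both assertions of the theorem for all $n$, all check-in rates and arbitrary local randomizers. Its tools are Bayes' rule, Jensen's inequality for $|t|^j$, and the binomial theorem.
- *No matching of mixtures.* All the combinatorics reduces to one fact: in a random order, one user's position is independent of the relative order of the others.
- *Unequal rates.* This case is raised in [10, Section 5] without an explicit bound. We show that it suffices to replace $k/n$ by a conditional check-in probability and adjust the weights (Section 4).

### 1.2 Related work in privacy accounting

The closest argument is that of Wang, Balle and Kasiviswanathan [14], applied to the subsampled shuffler in [9] and to check-ins in [10]. It first proves a subsampling lemma for ternary privacy. Conditioning on the presence of the differing user produces mixtures with $\binom{n-1}{k-1}$ components, which must be compared with a mixture of $\binom nk$ components. An auxiliary random index rewrites them over a common index set, and a separate lemma on the joint convexity of $x^j/y^{j-1}$ compares them term by term.

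Schuchardt et al. [12], extending the coupling method of [1], recover the bound of [14] from a general theorem on conditional optimal transport. Birrell et al. [3] use a related decomposition to obtain sharper bounds for Gaussian noise. Feldman, McMillan and Talwar [7] also study visible participation counts, but change the protocol by adding dummy reports. Table 1 compares the routes to the general bound.

**Table 1.** Ingredients of the bound for a fixed number of check-ins.

| Proof | Sampling step | Convexity step | Intermediate theorem |
|---|---|---|---|
| [10] with [14] | Split into conditional mixtures and re-index them | Two-variable convexity lemma, then Jensen | Subsampling of ternary privacy |
| [12] | Construct and verify a simultaneous coupling of conditional laws | Joint convexity to reach small mixtures, then again to split them | Conditional transport bound |
| This paper | Independence of position and relative order | One-variable Jensen, once | None |

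Several ideas here are borrowed. The separation by $k$ is from [10]. Ternary privacy, the cancellation of samples that omit the differing user, and the binomial expansion are from [14]. Separating one user's position from the order of the rest is familiar from [6]. The variable $W$ resembles the privacy amplification variable of [2]. Writing a density ratio as a conditional expectation is classical, and is used for such variables in [13].

Our random order induces the same pairing of samples as the auxiliary index in [14], and conditional Jensen expresses the same convexity as the lemma used there. The simplification is that neither has to be set up and verified separately. The numerical bound is unchanged.

## 2 Problem Setup and Preliminaries

**Problem setup.** A database $D=(x_1,\dots,x_n)$ holds one record per user, and $D_S$ denotes the records of the users in $S\subseteq[n]$. Two databases of equal size are *adjacent* if they agree outside one position. Three are *mutually adjacent* if they agree outside one common position. They need not be distinct.

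The shuffle mechanism $\mathcal M_k$ permutes $k$ records uniformly, applies local randomizers to them, possibly adaptively, and outputs the $k$ reports. We use only two of its properties:

- **(P1)** The output law does not depend on the order of the input records.
- **(P2)** The output determines $k$.

**Definition 1 (RDP [11]).** For $\lambda>1$, let

$$
D_\lambda(p\|q)=\frac1{\lambda-1}\log\mathbb E_q\big[(p/q)^\lambda\big],
$$

with value $\infty$ unless $p\ll q$. The RDP parameter $\epsilon(\lambda)$ of a mechanism is the supremum of this divergence between its output laws on adjacent databases.

**Definition 2 (Ternary privacy [14]).** The mechanism $\mathcal M_k$ has ternary privacy $\zeta_k$ if, for its output laws $a,b,c$ on any three mutually adjacent databases and every integer $j\ge2$,

$$
\mathbb E_c\left|\frac{a-b}{c}\right|^j\le\zeta_k(j)^j .
$$

The left side is $\infty$ unless $a-b\ll c$. We allow $\zeta_k(j)=\infty$ and use the convention $0\cdot\infty=0$.

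**Densities.** If $\zeta_k(2)<\infty$, taking $c=b$ shows that adjacent inputs give output laws with the same null sets. Changing one record at a time extends this to all inputs of size $k$. All these laws therefore have strictly positive densities with respect to any one of them.

## 3 Shuffled Check-in

We recall the protocol and then state the theorem. Proofs are in Appendix A.

**The protocol.** Each user checks in independently with probability $\gamma\in[0,1]$. If $S$ is the set of users who do so, the server receives $\mathcal M(D)=\mathcal M_{|S|}(D_S)$. There are exactly $k$ check-ins with probability

$$
w_k=\binom nk\gamma^k(1-\gamma)^{n-k},
$$

and in that case $S$ is a uniform $k$-subset of $[n]$.

### 3.1 Rényi privacy analysis

**Theorem 1 (RDP of shuffled check-in; [10, Theorem 2]).** *Let $D,D'$ be adjacent databases of size $n$. Let $p_k$ and $q_k$ be the laws of $\mathcal M_k(D_S)$ and $\mathcal M_k(D'_S)$ for a uniform $k$-subset $S$. For every real $\lambda>1$,*

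$$
D_\lambda\big(\mathcal M(D)\,\|\,\mathcal M(D')\big)=\frac1{\lambda-1}\log\left(\sum_{k=0}^n w_k\,\mathbb E_{q_k}\!\left[\Big(\frac{p_k}{q_k}\Big)^{\lambda}\right]\right). \tag{1}
$$

*If $\mathcal M_k$ has ternary privacy $\zeta_k$, then for every integer $\lambda\ge2$,*

$$
\mathbb E_{q_k}\!\left[\Big(\frac{p_k}{q_k}\Big)^{\lambda}\right]\le1+\sum_{j=2}^{\lambda}\binom\lambda j\Big(\frac kn\Big)^j\zeta_k(j)^j. \tag{2}
$$

**Remark 1.** In [10], Equation (1) is stated as an upper bound, and the integrality of $\lambda$ in (2) is implicit in the sum. Since the right side of (2) does not depend on $D,D'$, the two parts combine to give

$$
\epsilon(\lambda)\le\frac1{\lambda-1}\log\left(1+\sum_{k=1}^nw_k\sum_{j=2}^\lambda\binom\lambda j\Big(\frac kn\Big)^j\zeta_k(j)^j\right).
$$

**Remark 2.** The randomizers need not be discrete or satisfy pure local differential privacy. In particular, the Gaussian mechanism is covered.

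## 4 Discussions

The proof of Theorem 1 does not depend on this section.

**Unequal check-in rates.** Suppose that user $i$ checks in independently with a data-independent probability $\gamma_i\in(0,1)$, for instance because devices drop out at different rates. Let $N$ count the check-ins among users $2,\dots,n$, and put

$$
\tilde w_k=\gamma_1\Pr[N=k-1]+(1-\gamma_1)\Pr[N=k],\qquad
\rho_k=\frac{\gamma_1\Pr[N=k-1]}{\tilde w_k}.
$$

Thus $\tilde w_k$ is the probability of $k$ check-ins, and $\rho_k$ is the conditional probability that user 1 is among them.

**Theorem 2 (RDP with unequal rates).** *Let $D,D'$ differ only in user 1, and let $p_k,q_k$ be the output laws given $k$ check-ins. Then (1) and (2) hold with $\tilde w_k$ in place of $w_k$ and $\rho_k$ in place of $k/n$. If $\gamma_1=\max_i\gamma_i$, they hold with these same values whichever user differs.*

The only additional computation is the law of $N$, which takes $O(n^2)$ arithmetic operations by repeated convolution.

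**Distributed check-in.** Both theorems hold for any family $\mathcal M_k$ satisfying (P1) and (P2). If (P2) fails, as it may when only a noisy sum is released, append $k$ to the output. This leaves $\zeta_k$ unchanged. Discarding $k$ cannot increase Rényi divergence [11], so (1) holds with $\le$.

## 5 Conclusion

The RDP bound for shuffled check-in follows from an exact formula for the likelihood ratio and one use of Jensen's inequality. The formula explains why the $j$-th moment gains the $j$-th power of the sampling rate, and it persists under unequal check-in rates. As in the original theorem, estimating $\zeta_k$ for a particular randomizer is a separate task.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The two output laws are $\sum_kw_kp_k$ and $\sum_kw_kq_k$. By (P2), their ratio on outputs with $k$ reports is $p_k/q_k$. Integrating its $\lambda$-th power gives (1).

For (2), we may assume that $k\ge1$, since $p_0=q_0$, and that the right side is finite. Say $D,D'$ differ in user 1. Write $f_S$ and $g_S$ for the positive densities of $\mathcal M_k(D_S)$ and $\mathcal M_k(D'_S)$, so that $f_S=g_S$ when $1\notin S$.

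Order the users uniformly at random. Let $S$ be the first $k$ users, and let $T$ consist of user 1 and the first $k-1$ others. Then:

- **(a)** $T\setminus\{1\}\subseteq S$. In particular, $T=S$ when $1\in S$.
- **(b)** The event $1\in S$ has probability $k/n$ and is independent of $T$. Indeed, it depends only on the position of user 1, while $T$ depends only on the relative order of the others.

Hence, pointwise,

$$
p_k-q_k=\mathbb E_{S,T}\big[\mathbf 1_{\{1\in S\}}(f_T-g_T)\big]=\frac kn\,\mathbb E_T[f_T-g_T].
$$

Given $(S,T)$, draw $Y$ from $g_S$. Then $Y\sim q_k$. Set

$$
W=\frac{f_T(Y)-g_T(Y)}{g_S(Y)},\qquad Z=\mathbb E[W\mid Y].
$$

By Bayes' rule, conditioning on $Y=y$ multiplies the probability of $(S,T)$ by $g_S(y)/q_k(y)$. The factor $g_S(y)$ cancels, leaving $\mathbb E[W\mid Y=y]=\mathbb E_T[f_T(y)-g_T(y)]/q_k(y)$. Therefore

$$
\frac{p_k(Y)}{q_k(Y)}=1+\frac kn\,Z. \tag{3}
$$

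Taking expectations shows that $\mathbb EZ=0$.

By (a), the databases $D_T,D'_T,D'_S$ share the $k-1$ records indexed by $T\setminus\{1\}$. By (P1), we may therefore treat them as mutually adjacent. Jensen's inequality, followed by Definition 2 for each fixed $(S,T)$, gives

$$
\mathbb E[Z^j]\le\mathbb E|Z|^j\le\mathbb E|W|^j\le\zeta_k(j)^j\qquad(2\le j\le\lambda).
$$

Raising (3) to the power $\lambda$, expanding by the binomial theorem and taking expectations gives (2). $\square$

### A.2 Proof of Theorem 2

Equation (1) follows as before. The proof of (2) used the random order only to obtain a set $S$ with the law of the check-in set given size $k$, and a $k$-set $T\ni1$ satisfying (a) and (b). It suffices to produce such a pair with $\rho_k$ in place of $k/n$.

We use the following result of Broman et al. [4, Lemma 2.2].

> For $m$ independent trials with success probabilities in $(0,1)$, there are jointly distributed sets $R_0\subset R_1\subset\dots\subset R_m$ such that each $R_l$ has the law of the set of successes conditioned on having size $l$.

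Apply it to users $2,\dots,n$, and put $T=R_{k-1}\cup\{1\}$. Using an independent coin, let $S=T$ with probability $\rho_k$ and $S=R_k$ otherwise. The second case does not occur for $k=n$, because $\rho_n=1$. Among check-in sets of size $k$, the two cases have the conditional laws given that user 1 is present and absent, respectively. So $S$ has the required law, and (a) and (b) hold by construction.

Finally, suppose that $\gamma_1=\max_i\gamma_i$. If a set contains user $i$ but not user 1, exchanging $i$ for 1 multiplies its probability by

$$
\frac{\gamma_1(1-\gamma_i)}{\gamma_i(1-\gamma_1)}\ge1 .
$$

Thus, given $k$ check-ins, every user is present with probability at most $\rho_k$. The weights $\tilde w_k$ do not depend on which user is singled out. Applying the first assertion to the differing user proves the second. $\square$
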